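# Asymptotics of the Minimal Order in Moment Matching of MIMO Nonlinear Systems at Generic Signal Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of states needed to match the moment of a nonlinear system with $m$ inputs and $p$ outputs, with precision of degree $\kappa\ge2$, is studied. The signal generator has even dimension $\sigma$, and its linear part consists of oscillators with generic frequencies and input directions. Let $n^\star$ be the least order at which almost every moment is matched by a locally exponentially stable polynomial model. Two results are proved as $\sigma\to\infty$ with $m,p,\kappa$ fixed. First, for $\kappa=2$ and $m\ge2p$, the ratio $\sigma/n^\star$ converges to $\min\{1+m/(2p),\sqrt{1+2m/p}\}$. Second, for all $m,p,\kappa$, its limit points lie between $\gamma-4$ and $\gamma$, where $\gamma=(1+\kappa m/p)^{1/\kappa}$. The lower bounds on the order need neither generic frequencies nor stability. The upper bounds are obtained by turning the recursive Sylvester equations into an interpolation problem, whose generic solvability is proved in positive characteristic.

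**Keywords:** Model reduction, Moment matching, Polynomial nonlinear systems, Minimal order, Multivariate interpolation

## 1. Introduction

Moment matching replaces a system by a smaller one that has the same steady-state response to the inputs produced by a signal generator [2]. A basic question is how small the new model can be. For linear systems this is a problem of minimal rational interpolation, and it is well understood [1,4]. This paper considers the question for nonlinear systems.

The standard nonlinear models have as many states as the generator [2]. Recent works address the computation of the moment [3], its approximation on quadratic manifolds [13], and its definition when the invariance equation has several solutions [14]. Models with fewer states are related to functional observers, since they reconstruct a function of the generator's state from its output. Orders for linear observers go back to Luenberger [11], and existence conditions for low-order nonlinear ones are given in [10].

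The closest work is that of Huang and Astolfi [7]. They use the power-series technique of output regulation [8] to match the moment up to a degree $\kappa$. For a generator of dimension $\sigma$, their Method I gives the order $\sigma-m$. Their Method II gives, for fixed $\kappa$ and large $\sigma$, the order $p(\lceil\sigma/m\rceil-1)$, provided that certain observability indices are minimal. This would reduce the order by the factor $m/p$ at every precision. It is left open in [7] whether that hypothesis can be met, and what the minimal order is.

The contributions of this paper are as follows. All limits are taken as $\sigma\to\infty$ with $m,p,\kappa$ fixed.

1. It is shown that, outside a null set of moments, the reduction factor $\sigma/n$ is asymptotically at most the smaller of $1+m/(\kappa p)$ and $\gamma=(1+\kappa m/p)^{1/\kappa}$. This holds for all frequencies and directions, and for all smooth models whose Sylvester equations are nonsingular.

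2. For $\kappa=2$, $m\ge2p$ and generic generators, this bound is attained by stable models for almost every moment. The active constraint changes at $m=4p$.

3. For every $\kappa$ and generic generators, the factor $\gamma-4$ is attained for almost every moment, and $\gamma-5$ for every moment. For large $m/p$ the best factor is therefore $(\kappa m/p)^{1/\kappa}$ to leading order.

The models behind these reductions have prescribed real poles and a linear output equation. Each state is used twice: it filters an input, and it integrates nonlinear terms for an output.

Several tools are borrowed. Counting coefficients modulo changes of coordinates is customary in normal form theory, see e.g. [9]. Interpolation one hyperplane at a time is classical [5,6], and so is the verification of a generic rank in positive characteristic. What is new is the choice of frequency sets that almost fill these hyperplanes, and its use in model reduction.

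Section 2 formulates the problem and states the main theorem. Section 3 proves the lower bounds on the order. Section 4 reduces the construction of models to interpolation. Sections 5 and 6 treat degree two and arbitrary degree, respectively. Examples and conclusions are given in Sections 7 and 8.

**Notation.** $\mathbb N_{i:j}=\{i,\dots,j\}$, $\mathbb F_q$ is the field with $q$ elements, and $e_a$ is a coordinate vector. "Almost every" and "null" refer to Lebesgue measure. A property is *generic* on a vector space if it holds outside the zero set of a nonzero polynomial.

## 2. Preliminary

Consider a model and a signal generator
$$\dot x=f(x,u),\quad y=h(x,u),\tag{1}$$
$$\dot v=s(v),\quad u=\mathbf u(v),\tag{2}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$ and $v\in\mathbb R^\sigma$. All mappings are smooth and vanish at the origin. A subscript $l$ on a mapping denotes its homogeneous Taylor term of degree $l$. The linear part of (1) is $(A,B,C,D)$, and $s_1(v)=S_1v$, $\mathbf u_1(v)=\mathbf U_1v$.

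**Assumption 1.** The dimension $\sigma$ is even, and $S_1$ is block diagonal with blocks $\begin{bmatrix}0&\omega_j\\-\omega_j&0\end{bmatrix}$, where $\omega\in\mathbb R^{\sigma/2}$.

This assumption stands throughout, and $\kappa\ge2$. The nonlinear terms of (2) are arbitrary.

### 2.1. Moments with Precision of Degree $\kappa$

The moment of (1) is $\mathbf y(v)=h(\mathbf x(v),\mathbf u(v))$, where
$$\frac{\partial\mathbf x}{\partial v}s(v)=f(\mathbf x(v),\mathbf u(v)),\qquad\mathbf x(0)=0.\tag{3}$$
Only Taylor terms up to degree $\kappa$ are used, so no convergence is required.

Let $\mathcal V_l$ be the space of homogeneous polynomials of degree $l$ in $v$, and let $\mathcal Lg=\frac{\partial g}{\partial v}S_1v$. On each $\mathcal V_l$ the operator $\mathcal L$ is diagonalizable over $\mathbb C$, with imaginary eigenvalues. The model is *admissible* if $\mathcal L-A$ is invertible on $\mathcal V_l^n$ for $l\in\mathbb N_{1:\kappa}$. It is *stable* if $A$ is Hurwitz. Stable models are admissible.

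Comparing terms of equal degree in (3) gives the recursive Sylvester equations, see [7, Lemma 2], in the following form.

**Lemma 1.** *For an admissible model, $\mathbf x_1=(\mathcal L-A)^{-1}B\mathbf u_1$, $\mathbf y_1=C\mathbf x_1+D\mathbf u_1$ and*
$$\mathbf y_l=C(\mathcal L-A)^{-1}f_l(\mathbf x_1,\mathbf u_1)+h_l(\mathbf x_1,\mathbf u_1)+\mathbf g_l,\qquad l\in\mathbb N_{2:\kappa},\tag{4}$$
*where $\mathbf g_l$ depends only on the generator and on $f_j,h_j$ with $j<l$.*

We call $(\mathbf y_1,\dots,\mathbf y_\kappa)$ the *jet* of the model. It belongs to
$$\mathcal Y=\mathcal V_1^p\times\dots\times\mathcal V_\kappa^p,\qquad\dim\mathcal Y=p\binom{\sigma+\kappa}{\kappa}-p.$$
As in [7], a model matches a system with precision of degree $\kappa$ if their jets coincide.

Let $\mathcal Z\subset\mathcal V_1$ be the span of the entries of $\mathbf x_1$ and $\mathbf u_1$, and let $\mathcal Z^{(l)}$ be the span of the products of $l$ elements of $\mathcal Z$. As $f_l$ and $h_l$ vary, the entries of $f_l(\mathbf x_1,\mathbf u_1)$ and $h_l(\mathbf x_1,\mathbf u_1)$ range independently over $\mathcal Z^{(l)}$.

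### 2.2. The Generic Minimal Order

**Definition 1.** The *generic minimal order* $n^\star$ is the least $n\ge1$ with the following property. For almost every $(\omega,\mathbf U_1)$, and any nonlinear terms in (2), almost every element of $\mathcal Y$ is the jet of a stable polynomial model of order $n$. The order $n^\star_{\rm all}$ is defined in the same way, with every element of $\mathcal Y$ in place of almost every element.

**Remark 1.** Let $(\mathbf U_1,S_1)$ be observable, as it generically is, and let $S_1-B\mathbf U_1$ be Hurwitz. The model $\dot x=s(x)+B(u-\mathbf u(x))$, $y=\sum_l\mathbf y_l(x)$ of [2], truncated at degree $\kappa$, has any prescribed jet. Hence $n^\star\le n^\star_{\rm all}\le\sigma$.

It follows that the rational map from stable polynomial systems of order at least $\sigma$ and degree at least $\kappa$ to $\mathcal Y$ is onto. It is therefore a submersion almost everywhere. A statement about almost every jet thus holds for almost every such system.

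**Theorem 1.** *Fix $m,p\ge1$ and $\kappa\ge2$, and put $\gamma=(1+\kappa m/p)^{1/\kappa}$. Let $\sigma\to\infty$ through even integers.*

1. *If $\kappa=2$ and $m\ge2p$, then*
$$\lim\frac{\sigma}{n^\star}=\begin{cases}1+\dfrac{m}{2p},&2p\le m\le4p,\\[2mm]\sqrt{1+\dfrac{2m}{p}},&m\ge4p.\end{cases}$$
2. *In all cases,*
$$\gamma-4\le\liminf\frac{\sigma}{n^\star}\le\limsup\frac{\sigma}{n^\star}\le\min\Big\{\gamma,\ 1+\frac{m}{\kappa p}\Big\}.$$
3. *In all cases, $\liminf\sigma/n^\star_{\rm all}\ge\gamma-5$.*

The proof is completed in Section 6.3.

## 3. Lower Bounds for the Order

Define
$$\nu_l(n)=(n+p)\left[\binom{n+m+l}{l}-1\right]-n\left[\binom{n+l}{l}-1\right].$$
This is the number of coefficients of $(f,h)$ up to degree $l$, minus the number of coefficients of a change of state coordinates. Since
$$\binom{n+l}{l}\Big/\binom{n+m+l}{l}=\prod_{i=1}^l\Big(1-\frac{m}{n+m+i}\Big)\ge1-\frac{lm}{n},$$
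one has
$$\nu_l(n)+p\le(p+lm)\binom{n+m+l}{l}.\tag{5}$$

**Theorem 2.** *Fix any generator satisfying Assumption 1. If the jets of the admissible models of order $n$ do not form a null set, then*
$$\dim\mathcal Y\le\nu_\kappa(n),\tag{6}$$
$$\sigma\le\gamma\,(n+m+\kappa),\tag{7}$$
$$\sigma\le\Big(1+\frac{m}{\kappa p}\Big)n+m+\big(\kappa!\,\nu_{\kappa-1}(n)\big)^{1/\kappa}.\tag{8}$$

**Proof.** Let $\Phi$ send the coefficients of $(f,h)$ up to degree $\kappa$ to the jet. By Lemma 1, $\Phi$ is smooth on the open set of admissible models. By Sard's theorem, $d\Phi$ is onto at some point. It is then onto on an open set, so we may take a point at which $(A,B)$ is controllable.

*Step 1: changes of coordinates.* Let $\phi:\mathbb R^n\to\mathbb R^n$ be a polynomial of degree at most $\kappa$ with $\phi(0)=0$. The change of coordinates $x\mapsto x+\epsilon\phi(x)$ preserves the jet. Hence $\ker d\Phi$ contains the truncation $t_\phi$, at degree $\kappa$, of
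$$\Big(\frac{\partial\phi}{\partial x}f-\frac{\partial f}{\partial x}\phi,\ -\frac{\partial h}{\partial x}\phi\Big).$$
Let $\phi_j$ be the lowest nonzero term of $\phi$. We claim that the term of degree $j$ of $t_\phi$ is nonzero. Otherwise
$$\frac{\partial\phi_j}{\partial x}(Ax+Bu)=A\phi_j(x).$$
The subspace of vectors $b$ with $\frac{\partial\phi_j}{\partial x}b\equiv0$ then contains the columns of $B$. Differentiating the identity along such a $b$ shows that this subspace is $A$-invariant. By controllability it is $\mathbb R^n$, so $\phi_j=0$, a contradiction.

Thus $\phi\mapsto t_\phi$ is injective, and (6) follows. By (5) and (6),
$$\prod_{i=1}^\kappa\frac{\sigma+i}{n+m+i}\le\gamma^\kappa.$$
Each factor is at least $\sigma/(n+m+\kappa)$, which gives (7).

*Step 2: the terms of top degree.* By (4), the variations of $(f_\kappa,h_\kappa)$ are mapped by $d\Phi$ onto $\{0\}\times\mathcal I$, where
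$$\mathcal I=\big\{C(\mathcal L-A)^{-1}F+H:\ F\in(\mathcal Z^{(\kappa)})^n,\ H\in(\mathcal Z^{(\kappa)})^p\big\}.$$
By the claim in Step 1, these variations and the vectors $t_\phi$ with $\deg\phi<\kappa$ span a subspace of codimension $\nu_{\kappa-1}(n)$. Since $d\Phi$ is onto, $\mathcal I$ has codimension at most $\nu_{\kappa-1}(n)$ in $\mathcal V_\kappa^p$.

We now bound this codimension from below, working over $\mathbb C$. Take a nonzero row of $p$ polynomials $d(\zeta)=\sum_jd_j\zeta^j$, of least degree $r$, such that $\sum_jd_jCA^j=0$. Counting unknowns gives $r\le n/p$. Moreover,
$$d(\zeta)C(\zeta I-A)^{-1}=\sum_jd_jC(\zeta^jI-A^j)(\zeta I-A)^{-1}$$
is a polynomial of degree less than $r$. Therefore
$$d(\mathcal L)\,\mathcal I\subset\sum_{j\le r}\mathcal L^j\mathcal Z^{(\kappa)}.\tag{9}$$
The row $d$ does not vanish at any eigenvalue $\lambda$ of $\mathcal L$ on $\mathcal V_\kappa$. Indeed, $A-\lambda I$ is invertible, so $d/(\zeta-\lambda)$ would otherwise be such a row of smaller degree. Hence $d(\mathcal L):\mathcal V_\kappa^p\to\mathcal V_\kappa$ is onto.

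Let $\mathcal N$ be the common kernel of $\mathbf x_1$ and of $\mathcal L^i\mathbf u_1$, $0\le i\le r/\kappa$. Its dimension $e$ satisfies
$$e\ge\sigma-n-m-\frac{mn}{\kappa p}.$$
Since $\mathcal L\mathbf x_1=A\mathbf x_1+B\mathbf u_1$, the forms in $\mathcal L^i\mathcal Z$ vanish on $\mathcal N$ for $i\le r/\kappa$. When a product of $\kappa$ factors is differentiated at most $r$ times, each resulting term has a factor differentiated at most $r/\kappa$ times. So every polynomial in (9) vanishes on $\mathcal N$. The codimension of $\mathcal I$ is therefore at least $\binom{e+\kappa-1}{\kappa}\ge e^\kappa/\kappa!$, and (8) follows. ∎

## 4. From Moment Matching to Interpolation

### 4.1. Complete Configurations

Let $\mathcal J$ be a set of $\sigma$ indices, grouped into pairs $\{i,\bar i\}$. A *configuration* of size $\sigma$ is a family
$$(\lambda_i,w_i)\in\mathbb C\times\mathbb C^m,\qquad i\in\mathcal J,\qquad\lambda_{\bar i}=-\lambda_i.$$
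No relation between $w_i$ and $w_{\bar i}$ is imposed, so the configurations form a complex vector space.

Let $\mathcal W_k$ consist of the functions $i\mapsto\pi(\lambda_i)w_i$, where $\pi$ is a row of $m$ polynomials of degree at most $k$. Let $\mathcal W^l_{k,r}$ be the span of the following functions on $\mathcal J^l$:
$$(\lambda_{i_1}+\dots+\lambda_{i_l})^j\,g_1(i_1)\cdots g_l(i_l),\qquad0\le j<r,\quad g_1,\dots,g_l\in\mathcal W_k.$$
A space of functions *interpolates* on a finite set if its restrictions give all functions on that set.

**Definition 2.** A configuration is *$(k,r)$-complete* if $\mathcal W^l_{k,r}$ interpolates on $\mathcal J^l$ for every $l\in\mathbb N_{2:\kappa}$.

Interpolation is a full-rank condition on a matrix with polynomial entries. If it holds for one configuration, it holds generically. Completeness is preserved when $r$ is increased or a pair of indices is deleted.

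**Lemma 2.** *Suppose that a $(k,r)$-complete configuration of size at least $\sigma$ exists, and that $mr\ge\sigma$. Put $n=\max\{mk,pr\}$. Then*
$$n^\star\le n,\qquad n^\star_{\rm all}\le n+p\lceil\sigma/m\rceil.$$
*The models can be taken with $y=Cx$ and with any distinct negative poles fixed in advance.*

**Proof.** Let $A=-\operatorname{diag}(\alpha_1,\dots,\alpha_n)$ with distinct $\alpha_j>0$. Choose disjoint sets $I_1,\dots,I_m\subset\mathbb N_{1:n}$ of size $k$. Independently, choose disjoint sets $O_1,\dots,O_p\subset\mathbb N_{1:n}$ of size $r$. Let the $a$-th column of $B^0$ be the indicator of $I_a$, and let the $b$-th row of $C$ be the indicator of $O_b$.

*Step 1: two rank conditions.* Take complex coordinates $v_i$ with $\mathcal Lv_i=\lambda_iv_i$ and $v_{\bar i}=\overline{v_i}$. Write $\mathbf u_1=\sum_i\tilde u_iv_i$, and put
$$\delta_a(\zeta)=\prod_{j\in I_a}(\zeta+\alpha_j),\qquad w_{i,a}=\tilde u_{i,a}/\delta_a(\lambda_i).$$
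The map $(\omega,\mathbf U_1)\mapsto(\lambda,w)$ is a diffeomorphism onto the set of configurations with $\lambda_i$ imaginary and $w_{\bar i}=\overline{w_i}$. This set is a real form of the space of configurations, so a nonzero polynomial vanishes only on a null subset of it. Almost every generator therefore gives a complete configuration.

The polynomials $\delta_a$ and $\delta_a/(\zeta+\alpha_j)$, $j\in I_a$, form a basis of the polynomials of degree at most $k$. Hence, for $B=B^0$, the complexification of $\mathcal Z$ is $\{\sum_ig(i)v_i:g\in\mathcal W_k\}$. Applying the surjection $G\mapsto\sum G(i_1,\dots,i_l)v_{i_1}\cdots v_{i_l}$ to $\mathcal W^l_{k,r}$ gives
$$\sum_{j<r}\mathcal L^j\mathcal Z^{(l)}=\mathcal V_l,\qquad l\in\mathbb N_{2:\kappa}.\tag{10}$$

Let $\mathcal U$ be the span of the entries of $\mathbf u_1$, and let $\mu=\lceil\sigma/m\rceil\le r$. For almost every generator one also has
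$$\sum_{j<\mu}\mathcal L^j\mathcal U=\mathcal V_1.\tag{11}$$
This follows in the same way, since (11) holds when the $\lambda_i$ are distinct and the $\tilde u_i$ are coordinate vectors, each used at most $\mu$ times.

Fix a generator satisfying (11), and (10) for $B=B^0$. Then (10) holds for generic $B$.

*Step 2: matching.* For any subspace $\mathcal S\subset\mathcal V_l$, partial fractions give
$$\sum_{j\in O_b}(\mathcal L+\alpha_j)^{-1}\mathcal S=\prod_{j\in O_b}(\mathcal L+\alpha_j)^{-1}\sum_{j<r}\mathcal L^j\mathcal S.\tag{12}$$
By (11) and (12), the linear map $B\mapsto\mathbf y_1=C(\mathcal L-A)^{-1}B\mathbf u_1$ is onto. By Fubini's theorem, almost every $\mathbf y_1$ has a preimage $B$ that satisfies (10). For this $B$, (10) and (12) show that $f_l\mapsto C(\mathcal L-A)^{-1}f_l(\mathbf x_1,\mathbf u_1)$ is onto $\mathcal V_l^p$. By (4), arbitrary $\mathbf y_2,\dots,\mathbf y_\kappa$ are then matched by choosing $f_2,\dots,f_\kappa$ in turn, with $h_l=0$.

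*Step 3: the remaining jets.* Let $\mathbf y_1'$ be a linear term for which Step 2 succeeds. By (11), and by (12) with sets of size $\mu$, there is a stable linear model of order $p\mu$ whose moment has linear term $\mathbf y_1-\mathbf y_1'$. Subtract its jet from the given one, match the difference as in Step 2, and add the outputs of the two models. ∎

Steps 1 and 2 give the following procedure, in which only linear equations are solved.

**Algorithm 1** (moment matching with precision of degree $\kappa$).

*Input:* the generator, the jet, and $(k,r)$ as in Lemma 2.
*Output:* $(A,B,C)$ and $f_2,\dots,f_\kappa$.

1. Form $A$ and $C$ as above.
2. Take a generic solution $B$ of $C(\mathcal L-A)^{-1}B\mathbf u_1=\mathbf y_1$.
3. For $l=2,\dots,\kappa$, compute $\mathbf g_l$ and solve (4) for $f_l$, with $h_l=0$.

**Remark 2.** The nonlinearity has to be placed in the state equation. If both the generator and the state equation are linear, each entry of $\mathbf y_2$ is a quadratic form of rank at most $n+m$. A generic jet then requires $n\ge\sigma-m$.

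### 4.2. Key Lemmas

Over any field, put $z=\xi_1+\dots+\xi_l$ and
$$\mathcal P^l_{k,r}=\operatorname{span}\{z^j\xi_1^{b_1}\cdots\xi_l^{b_l}:\ 0\le j<r,\ 0\le b_1,\dots,b_l\le k\}.$$
The *slices* of a finite set are its intersections with the hyperplanes $z=\text{const}$.

**Lemma 3.** *If a finite set $E$ has at most $r$ nonempty slices, and $\mathcal P^l_{k,1}$ interpolates on each of them, then $\mathcal P^l_{k,r}$ interpolates on $E$.*

**Proof.** Multiply the interpolant of each slice by the Lagrange polynomial in $z$ of that slice, and add. ∎

**Lemma 4.** *Let the entries of a matrix be polynomials with integer coefficients. If it has full row rank at a point over some field, then it has full row rank at a generic complex point.*

**Proof.** Some maximal minor is nonzero at that point. It is therefore a nonzero polynomial with integer coefficients. ∎

Lemma 3 is efficient only if nearly all slices are as large as $\mathcal P^l_{k,1}$ allows. Sums in a finite field can be spread evenly, and Lemma 4 permits the frequencies to be placed in an extension of such a field. This serves only to prove a rank condition. The generators and models in Lemma 2 remain real.

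## 5. Moment Matching with Precision of Degree Two

In this section $\kappa=2$. The frequencies of each input are divided into two groups. One group lies in $\mathbb F_q$ and fills $q$ slices. The other group consists of $k$ transcendental elements, and is treated along lines parallel to the axes.

**Lemma 5.** *Let $q$ be an odd prime, and let $k,K$ be positive even integers with $k+K\le2(m-1)k$. Suppose that $T_1,\dots,T_m\subset\mathbb F_q\setminus\{0\}$ satisfy*
$$T_a=-T_a,\qquad|T_a|=K,\qquad|T_a\cap(c-T_b)|\le2k\quad\text{if }a\ne b\text{ or }c\ne0.\tag{13}$$
*Then there is a $(k,q+K+1)$-complete configuration of size $m(k+K)$.*

**Proof.** Let $\mathcal R=\{(i,\bar i):i\in\mathcal J\}$. These are the pairs whose frequencies sum to zero in every configuration.

*Step 1: generically, $\mathcal W^2_{k,q+K}$ interpolates on $\mathcal J^2\setminus\mathcal R$.* Adjoin to $\mathbb F_q$ independent indeterminates $\theta_{a,j}$, and put
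$$\Theta_a=\{\pm\theta_{a,1},\dots,\pm\theta_{a,k/2}\},\qquad\Lambda_a=\Theta_a\cup T_a.$$
For each $a\in\mathbb N_{1:m}$ and each element of $\Lambda_a$, take one index with that frequency and with $w_i=e_a$. The indices are paired by sign within $\Lambda_a$. The problem splits into blocks. By Lemma 4, it suffices to show that $\mathcal P^2_{k,q+K}$ interpolates on each $E=\Lambda_a\times\Lambda_b$, where the points with $z=0$ are removed if $a=b$.

Let $E'=E\cap(T_a\times T_b)$. It has at most $q$ slices, each with at most $2k$ points by (13). On the line $z=c$, the space $\mathcal P^2_{k,1}$ gives all polynomials in $\xi_1$ of degree at most $2k$. By Lemma 3, $\mathcal P^2_{k,q}$ interpolates on $E'$.

The polynomial $z^q-z$ vanishes on $E'$. It vanishes nowhere on $E\setminus E'$, because $z\notin\mathbb F_q$ there. It is therefore enough to show that $\mathcal P^2_{k,K}$ interpolates on
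$$X=(\Theta_a\times\Lambda_b)\cup(\Lambda_a\times\Theta_b)\supset E\setminus E'.$$
For $(\theta,\tau)\in\Theta_a\times T_b$, the polynomial
$$\prod_{\theta'\in\Theta_a\setminus\{\theta\}}(\xi_1-\theta')\prod_{\theta'\in\Theta_b}(\xi_2-\theta')\prod_{\tau'\in T_b\setminus\{\tau\}}(z-\theta-\tau')$$
belongs to $\mathcal P^2_{k,K}$, and on $X$ it is nonzero only at $(\theta,\tau)$. The points of $T_a\times\Theta_b$ are treated symmetrically. Finally, polynomials of degree less than $k$ in each variable interpolate on $\Theta_a\times\Theta_b$. Together these polynomials interpolate on $X$.

*Step 2: generically, $\mathcal W^2_{k,1}$ interpolates on $\mathcal R$.* Here a different configuration is used, with distinct complex $\lambda_i$. To each pair $\{i,\bar i\}$ assign two different inputs $a,b$, and set $w_i=e_a$, $w_{\bar i}=e_b$. Since $m(k+K)/2\le2k\binom m2$, each set $\{a,b\}$ need be used at most $2k$ times.

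For an ordered pair $(a,b)$, the space $\mathcal W^2_{k,1}$ contains functions whose restriction to $\mathcal R$ is supported where $(w_i,w_{\bar i})=(e_a,e_b)$, and equals there any polynomial in $\lambda_i$ of degree at most $2k$. These functions interpolate on $\mathcal R$.

*Step 3.* A generic configuration has both properties, and satisfies $\lambda_{i_1}+\lambda_{i_2}\ne0$ outside $\mathcal R$. Interpolate first on $\mathcal R$. Then correct the other values by an element of $(\lambda_{i_1}+\lambda_{i_2})\mathcal W^2_{k,q+K}$, which vanishes on $\mathcal R$. ∎

**Lemma 6.** *Let $t>0$ and $\beta>\max\{t,t^2/2\}$. For all sufficiently large even $k$, there are an odd prime $q\le\beta k$ and sets satisfying (13) with $K=2\lfloor tk/2\rfloor$.*

**Proof.** See Appendix A. ∎

**Theorem 3.** *If $\kappa=2$ and $m\ge2p$, then*
$$\liminf\frac{\sigma}{n^\star}\ge\min\Big\{1+\frac m{2p},\ \sqrt{1+\frac{2m}p}\Big\}.$$

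**Proof.** Take $t>0$ such that $1+t$ is below this minimum. Equivalently,
$$t+\max\{t,t^2/2\}<m/p.$$
Choose $\beta>\max\{t,t^2/2\}$ with $t+\beta<m/p$. Let $k$ be the least even integer with $m(k+K)\ge\sigma$, where $K=2\lfloor tk/2\rfloor$, and put $r=\lfloor mk/p\rfloor$.

Since $1+t<1+m/2\le2(m-1)$, Lemmas 5 and 6 apply for large $\sigma$. They give a $(k,r)$-complete configuration, because $q+K+1\le(\beta+t)k+1\le r$. Also $1+t<1+m/(2p)\le m/p$, so $mr\ge m(k+K)\ge\sigma$ for large $\sigma$. Lemma 2 gives $n^\star\le mk$, and $\sigma/(mk)\to1+t$. ∎

## 6. Moment Matching with Precision of Degree $\kappa$

### 6.1. Interpolation on a Generic Grid

The restrictions of $\mathcal P^\kappa_{k,1}$ to a hyperplane $z=\text{const}$ form a space of dimension $(k+1)^\kappa-k^\kappa$, which is about $\kappa k^{\kappa-1}$. The next lemma uses a grid in which, for large $N$, most slices have exactly $\kappa k^{\kappa-1}$ points.

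**Lemma 7.** *Let $N,k\ge1$, let $q>\max\{k,N,Nk/\kappa\}$ be a prime, and put*
$$r=qN^{\kappa-2}(N+\kappa-1).\tag{14}$$
*For $l\le\kappa$ and generic sets $\Lambda_1,\dots,\Lambda_l\subset\mathbb C$ of size $Nk$, the space $\mathcal P^l_{k,r}$ interpolates on $\Lambda_1\times\dots\times\Lambda_l$.*

**Proof.** Fixing the last $\kappa-l$ variables maps $\mathcal P^\kappa_{k,r}$ into $\mathcal P^l_{k,r}$, so we may take $l=\kappa$. By Lemma 4, it suffices to find one grid, over any field, whose sides have at least $Nk$ elements and on which $\mathcal P^\kappa_{k,r}$ interpolates.

Adjoin to $\mathbb F_q$ independent indeterminates $\theta_2,\dots,\theta_\kappa$, and put $\theta_1=0$. Choose $T\subset\mathbb F_q$ with $|T|=k$, and define
$$\Lambda_1=\bigcup_{b=1}^\kappa(\theta_b+\mathbb F_q),\qquad\Lambda_a=\bigcup_{c=0}^{N-1}(c\,\theta_a+T),\quad a\in\mathbb N_{2:\kappa}.$$
On this grid $z=z_0+\sum_{a\ge2}c_a\theta_a$, where $z_0\in\mathbb F_q$, $c_a\in\mathbb N_{0:N}$, and at most one $c_a$ equals $N$. There are thus at most $r$ slices. Since $q>N$, the integers $c_a$ are determined by $z$.

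Fix a slice and put $\Delta_a=c_a\theta_a+T$. Let $\Gamma_b$ be the part of the slice on which $\xi_1\in\theta_b+\mathbb F_q$. On $\Gamma_1$ one has $\xi_a\in\Delta_a$ for all $a\ge2$. On $\Gamma_b$ with $b\ge2$ one has
$$\xi_b\in\Delta_b-\theta_b,\qquad\xi_a\in\Delta_a\quad(a\ne1,b).$$

A point of a slice is determined by any $\kappa-1$ of its coordinates. Hence polynomials of degree less than $k$ in each of $\xi_2,\dots,\xi_\kappa$ interpolate on $\Gamma_1$.

For $b\ge2$, the polynomial $Q_b=\prod_{\eta\in\Delta_b}(\xi_b-\eta)$ vanishes nowhere on $\Gamma_b$, and vanishes on all the other parts. On $\Gamma_b$, once the coordinates $\xi_a$ with $a\ne1,b$ are fixed, $\xi_1$ takes at most $k$ values. Lagrange interpolation in those coordinates, and then in $\xi_1$, shows that polynomials of degree less than $k$ in each variable other than $\xi_b$ interpolate on $\Gamma_b$. Their products with $Q_b$ belong to $\mathcal P^\kappa_{k,1}$. These products correct the values on $\Gamma_b$ without changing the others.

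Thus $\mathcal P^\kappa_{k,1}$ interpolates on each slice, and Lemma 3 applies. ∎

### 6.2. Repeated and Opposite Frequencies

Lemma 7 requires independent sides. A tuple in $\mathcal J^l$ may instead contain a frequency twice, or together with its opposite. Such tuples are handled by reserving $2(\kappa-1)N$ of the inputs.

**Theorem 4.** *Let $N,k,q,r$ be as in Lemma 7, and suppose that $M=\lfloor m/2\rfloor-(\kappa-1)N\ge1$. Then there is a $(k,r)$-complete configuration of size $2MNk$. If $\sigma\le2MNk$, the conclusions of Lemma 2 hold, and in particular $n^\star\le\max\{mk,pr\}$.*

**Proof.** Use indices $i=(a,c,j)$ with $a\in\{\pm1,\dots,\pm M\}$, $c\in\mathbb N_{1:N}$ and $j\in\mathbb N_{1:k}$, and let $\bar i=(-a,c,j)$. Call $a$ the *class* of $i$, and let $\Lambda_a$ be the set of frequencies of class $a$. Choose the frequencies of the positive classes generically. Then Lemma 7 holds for every product of at most $\kappa$ sets $\Lambda_a$ with distinct $|a|$.

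Put
$$w_i=\big(e_a,\ e_c\otimes(1,a,\dots,a^{2\kappa-3})\big)\in\mathbb C^{2M}\times\mathbb C^{2(\kappa-1)N},$$
with a zero appended if $m$ is odd. The space $\mathcal W_k$ then contains two kinds of functions.

(i) The indicator of a class, multiplied by any polynomial in $\lambda_i$ of degree at most $k$.

(ii) Given a set $\mathcal A$ of at most $2\kappa-2$ classes and an index $i^0$ with class in $\mathcal A$, a function that equals $1$ at $i^0$ and $0$ at every other index with class in $\mathcal A$. It is the product of the indicator of the value of $c$, a Lagrange polynomial in $a$, and a Lagrange polynomial in $\lambda_i$.

Define the *width* of a tuple in $\mathcal J^l$ as the number of distinct values of $|a|$ among its entries. Let $\mathbf i^0$ have width $d$. We construct an element of $\mathcal W^l_{k,r}$ that equals $1$ at $\mathbf i^0$ and $0$ at every other tuple of width at most $d$. These elements form a triangular system, which proves completeness.

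Select $d$ positions at which the entries of $\mathbf i^0$ have distinct $|a|$, and let $a_1,\dots,a_d$ be their classes. By Lemma 7, some $Q\in\mathcal P^d_{k,r}$ is the indicator, on $\Lambda_{a_1}\times\dots\times\Lambda_{a_d}$, of the selected frequencies of $\mathbf i^0$. Let $z^0$ be the sum of the unselected frequencies of $\mathbf i^0$.

Write $Q$ as a combination of the spanning elements of $\mathcal P^d_{k,r}$. Replace $\xi_1,\dots,\xi_d$ by the frequencies at the selected positions, and replace $z$ by $\lambda_{i_1}+\dots+\lambda_{i_l}-z^0$. At each selected position, multiply by the indicator of the corresponding class. At each unselected position, multiply by the function (ii) for the corresponding entry of $\mathbf i^0$, with $\mathcal A=\{\pm a_1,\dots,\pm a_d\}$. This is allowed, since $d\le\kappa-1$ whenever there is an unselected position.

The resulting function belongs to $\mathcal W^l_{k,r}$ and equals $1$ at $\mathbf i^0$. Suppose that it is nonzero at a tuple of width at most $d$. The selected entries have classes $a_1,\dots,a_d$, so all entries have class in $\mathcal A$. By (ii), the unselected entries agree with those of $\mathbf i^0$. The substitute for $z$ is then the sum of the selected frequencies, and $Q$ forces the selected entries to agree as well.

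Finally, $r\ge\kappa q\ge Nk$. Hence $mr\ge\sigma$, and Lemma 2 applies. ∎

### 6.3. Proof of Theorem 1

By (5) and Remark 1, the last term of (8) is $O(\sigma^{1-1/\kappa})$ at $n=n^\star$. The bounds on the upper limit therefore follow from (7) and (8). Together with Theorem 3, they prove part 1.

It remains to bound the lower limits in parts 2 and 3. If $\gamma\le5$, Remark 1 suffices. Assume $\gamma>5$.

For $\kappa=2$ this implies $m>4p$, and part 2 follows from part 1.

For $\kappa\ge3$, put $N=\lfloor\gamma\rfloor-2$, so that
$$(N+2)^\kappa-1\le\kappa m/p.\tag{15}$$
We need the two inequalities
$$\max\{\kappa,N\}\,N^{\kappa-2}(N+\kappa-1)\le(N+2)^\kappa-1,\tag{16}$$
$$\kappa N\big(2(\kappa-1)N+1\big)\le(N+2)^\kappa-1.\tag{17}$$
The left side of (16) is an integer not exceeding $N^{\kappa-2}(N+\kappa-1)^2$. This is less than $(N+2)^\kappa$ by the inequality of arithmetic and geometric means. For $\kappa\ge4$, (17) follows from the terms in $N$ and $N^2$ of the binomial expansion. For $\kappa=3$, the difference of its two sides is $N(N-3)^2+7$.

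By (15) and (17),
$$2MN\ge N\big(m-1-2(\kappa-1)N\big)\ge(N-1)m.$$
Take $k=\lceil\sigma/((N-1)m)\rceil$, and let $q$ be the least prime allowed in Lemma 7. By the prime number theorem, $q/k\to\max\{\kappa,N\}/\kappa$. Then (14)–(16) give $pr\le(1+o(1))mk$. By Theorem 4, $\liminf\sigma/n^\star\ge N-1>\gamma-4$. This proves part 2.

Both constructions use Lemma 2. They achieve the ratio $\rho=\gamma$ for $\kappa=2$ and $\rho=N-1$ for $\kappa\ge3$. The second bound of that lemma gives
$$\liminf\frac{\sigma}{n^\star_{\rm all}}\ge\Big(\frac1\rho+\frac pm\Big)^{-1}\ge\rho-\frac{\rho^2p}{m}.$$
The last term is at most $3$ for $\kappa=2$. It is at most $1$ for $\kappa\ge3$, by (15) and (17). This proves part 3. ∎

## 7. Examples

### 7.1. A Generator of Dimension 600

Let $m=4$, $p=1$, $\kappa=2$ and $\sigma=600$. Condition (13) holds with $q=101$, $k=50$, $K=100$ and $T_a=\mathbb F_{101}\setminus\{0\}$. Lemmas 5 and 2 give the order $202$. On the other hand, $\dim\mathcal Y=180900$, while $\nu_2(n)\le180293$ for $n\le198$. By (6),
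$$199\le n^\star\le202.$$

Method I of [7] gives $596$ states. The inequalities of Method II allow $n=149$, under Assumption 8 of [7]. In the present notation, that assumption requires $\sum_{j<16}\mathcal L^j\mathcal Z^{(2)}=\mathcal V_2$, a space of dimension $180300$.

The assumption cannot hold here. There are $11781$ quadratic monomials in $(\mathbf x_1,\mathbf u_1)$, and $\mathcal L$ maps the $11175$ that involve only $\mathbf x_1$ back into $\mathcal Z^{(2)}$. The sum therefore has dimension at most $11781+15\cdot606=20871$, for every generator and every $(A,B)$.

### 7.2. Comparison with Methods I and II

Table 1 lists the limiting reduction factors for $\kappa=2$. The factor of Method II is attained when $m=2p$, but not when $m>2p$. For $\kappa=3$ it is out of reach already at $m=2p$, where Theorem 1 bounds the factor by $5/3$.

**Table 1.** Limit of $\sigma/n$ for $\kappa=2$.

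| $m/p$ | 2 | 3 | 4 | 12 | 24 |
|---|---|---|---|---|---|
| Method I of [7] | 1 | 1 | 1 | 1 | 1 |
| Method II of [7], if its assumptions held | 2 | 3 | 4 | 12 | 24 |
| Generic minimal order | 2 | 2.5 | 3 | 5 | 7 |

## 8. Conclusions and Future Works

The minimal order in nonlinear moment matching has been studied for generic generators of large dimension. For precision of degree two and $m\ge2p$, the limiting reduction factor has been determined exactly. For every degree, it has been determined to within an additive constant that is independent of $m$, $p$ and $\kappa$.

Several questions remain. For $\kappa\ge3$, the existence and exact value of the limit are not established, and the bound $\gamma-4$ improves on Method I only when $\gamma>5$. The case $\kappa=2$, $m<2p$ is not settled here. The results are also local and algebraic: they give no estimate of the conditioning of Algorithm 1, or of the signal amplitudes at which the models are accurate.

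## Appendix A. Proof of Lemma 6

Let $q$ be the largest prime not exceeding $\beta k$. By the prime number theorem, $q/k\to\beta$. The assumption on $\beta$ allows a choice of $\eta$ with
$$t/\beta<\eta<\min\{1,\sqrt{2/\beta}\}.$$
Include each pair $\{\tau,-\tau\}\subset\mathbb F_q\setminus\{0\}$ in each $T_a$, independently and with probability $\eta$.

The mean of $|T_a|$ is $\eta(q-1)$. If $a\ne b$ or $c\ne0$, the events $\tau\in T_a$ and $c-\tau\in T_b$ are independent, except possibly for $\tau=c/2$. The mean of $|T_a\cap(c-T_b)|$ is thus at most $\eta^2q+1$. Since $\eta\beta>t$ and $\eta^2\beta<2$, there is an $\epsilon>0$ such that, for large $k$, the first mean exceeds $K+\epsilon k$ and the second is below $2k-\epsilon k$.

Each of these quantities depends on at most $q$ independent choices, and changes by at most $4$ when one choice is changed. By the bounded differences inequality [12], it deviates from its mean by $\epsilon k$ or more with probability at most $2\exp(-\epsilon^2k^2/(8q))$. There are at most $m+m^2q$ such quantities, so for large $k$ some outcome has no such deviation. Deleting pairs until $|T_a|=K$ gives (13). ∎
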